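# Near-tight bounds for deterministic and randomised zeroth-order convex optimisation on symmetric matrices with spectral-norm Lipschitz costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many exact function values are needed to minimise a non-smooth convex cost of an $n\times n$ symmetric matrix. The cost is $L_0$-Lipschitz in the Frobenius norm and $L_*$-Lipschitz in the spectral norm, where $L_0\le L_*\le\sqrt n\,L_0$. For accuracy $\epsilon$ and initial Frobenius distance $\bar r$, put $a=(L_0\bar r/\epsilon)^2$ and $b=(L_*\bar r/\epsilon)^2$. Maass, Manzie, Shames and Nakada gave a bound of order $n^4a$. We consider the worst case over closed convex feasible sets, with $n$ and $a$ above a universal constant. The complexity is then $\min\{a,n^2\}\cdot\min\{nb,n^2\}$ for deterministic methods and $\min\{nb,n^4\}$ for randomised methods. Thus a randomised method can pay for the side length of the matrix instead of its number of entries, and deterministic methods can be worse by a factor of nearly $n$. The main new results are the deterministic lower bound and a nearly unbiased gradient oracle with second moment $O(L_*^2)$ that uses $O(n\log n)$ function values on average.

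## 1 Introduction

Symmetric matrices are the decision variables in controller tuning, covariance design and the choice of graph weights. When each value of the cost comes from an experiment, the number of evaluations decides whether a method is usable. Maass, Manzie, Shames and Nakada [10] adapted the random search of [13] to this setting and used it to tune model predictive controllers (MPC). For a convex cost with Frobenius Lipschitz constant $L_0$, their ZO-RMS algorithm needs at most $(n^4+2n^3+5n^2+4n)a$ iterations. Here $a=(L_0\bar r/\epsilon)^2$, $\epsilon$ is the accuracy, and $\bar r$ bounds the initial distance to a minimiser. They attribute their gain over [13] to the matrix structure, but the ratio of the two bounds tends to one as $n$ grows. We ask how much the matrix structure can save.

The existing literature settles this question when only $L_0$ is known. Two-point methods need $O(n^2a)$ values [17], see also [5], and the deterministic method of [15] needs $\tilde O(n^4)$. Kerger [8] proved a nearly matching deterministic lower bound for $a$ of order $n^2$. Zhang, Zhang, Qi and Lin [20] proved the lower bound $\tilde\Omega(n^2\min\{a,n^2\})$ for randomised methods. In this class a matrix is simply a vector of length $n(n+1)/2$.

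Less is known when sensitivity is measured in another norm. Dorn et al. [4] transfer the lower bound of [20] to arbitrary norms. The general upper bounds they list retain the full dimension, and they leave the gap open. Compressed sensing reduces the dimension factor for smooth costs with nearly sparse [2] or nearly low-rank [1] gradients. The guarantees in [1] assume that a fixed rank captures all but a small fraction of each gradient.

We refine the convex class of [10] by also recording the Lipschitz constant $L_*$ in the spectral norm. This excludes no cost, since $L_*=\sqrt nL_0$ is always valid. For a largest eigenvalue, or a maximum of quadratic forms $z^\top Xz$, one can take $L_*=L_0$. Write $b=(L_*\bar r/\epsilon)^2$. Our contributions, for convex costs and exact values, are as follows. The lower bounds hold on a Frobenius ball, for $n$ and $a$ above a universal constant.

1. We prove that deterministic methods need $\tilde\Omega(\min\{a,n^2\}\min\{nb,n^2\})$ values, and we match this bound. Up to logarithms, they cannot improve on reconstructing a gradient at every step of a first-order method. The lower bound also covers randomised methods that never err.
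2. We give a randomised method that needs $O(nb\log n)$ values on any closed convex set, with no smoothness or rank assumption. A short reduction to [20, 4] shows that $\min\{nb,n^4\}$ is the right order up to logarithms.
3. We conclude that randomisation saves a factor of $n$, up to logarithms, when $L_*=L_0$ and $n\le a\le n^2$. It saves at most logarithmic factors when $L_*=\sqrt nL_0$.

Gaps between deterministic and randomised methods are known in other models, including recovery from linear measurements [11] and finite sums [19]. Our hard instance hides an average of many terms inside a single convex cost.

*Organisation:* Section 2 gives the model and the new algorithm. Section 3 states the bounds, Section 4 relates them to MPC, and Section 5 concludes. The longer proofs are in the appendices.

*Notation:* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. It has dimension $d\triangleq n(n+1)/2$ and inner product $\langle X,Y\rangle=\operatorname{Tr}\{XY\}$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Vectors carry the Euclidean norm $\|\cdot\|$, and $\pi_S$ is the Euclidean projection onto $S$. The Gaussian orthogonal ensemble (GOE) is the standard Gaussian law on $\mathbb S^n$. The letters $c,C$ denote positive universal constants, and a tilde hides logarithmic factors.

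## 2 Optimisation framework

We study the problem
$$f^*\triangleq\min_{X\in\mathbb Q^n}f(X)$$
under the following assumption.

**Assumption 1.**

(a) The set $\mathbb Q^n\subset\mathbb S^n$ is closed and convex, $X_0\in\mathbb Q^n$, and some minimiser $X^*$ lies in $\mathbb B\triangleq\{X:\|X-X_0\|_F\le\bar r\}$.

(b) The cost $f:\mathbb S^n\to\mathbb R$ is convex and, for constants $0<L_0\le L_*\le\sqrt nL_0$,
$$|f(X)-f(Y)|\le\min\{L_0\|X-Y\|_F,\ L_*\|X-Y\|_2\}\quad\text{for all }X,Y\in\mathbb S^n.$$

We call such costs *admissible*. Their subgradients satisfy $\|G\|_F\le L_0$ and $\|G\|_*\le L_*$. An *$\epsilon$-solution* is a point $X\in\mathbb Q^n$ with $f(X)\le f^*+\epsilon$. Throughout,
$$a\triangleq(L_0\bar r/\epsilon)^2,\qquad b\triangleq(L_*\bar r/\epsilon)^2,\qquad\text{so that}\quad a\le b\le na.$$

**Definition 1.** A *method* knows $\mathbb Q^n,X_0,\bar r,L_0,L_*$ and $\epsilon$, and receives exact values of $f$ at points of $\mathbb S^n$. Its queries, stopping decisions and output in $\mathbb Q^n$ are Borel functions of the previous values and, if it is randomised, of a random seed. Let $N_{\rm det}$ be the least budget of evaluations with which, for every $(\mathbb Q^n,X_0)$, some deterministic method finds an $\epsilon$-solution for every admissible cost. Define $N_{\rm ran}$ likewise for randomised methods that succeed with probability at least $2/3$ on each cost.

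Our algorithm keeps the projected iteration of [10] and replaces its oracle. At a point $Y$, finite differences approximate the product of the gradient with a vector $w\in\mathbb R^n$:
$$[\mathcal M_Y(w)]_i\triangleq\frac{\|w\|}{\mu}\left[f\Big(Y+\mu\,\frac{e_iw^\top+we_i^\top}{2\|w\|}\Big)-f(Y)\right],\qquad i=1,\dots,n,$$
with $\mathcal M_Y(0)\triangleq0$. The oracle uses these products to remove one direction from the gradient at a time, and it stops at a random depth. We call the resulting scheme *zeroth-order random deflation search*.

---
**Zeroth-Order Random Deflation Search (ZO-RDS)**

*Oracle $\mathcal O(X)$, with parameters $\ell,\mu>0$:*

1. Draw $U$ from the GOE. Set $Y=X+\ell U$ and $\Pi_0=I$.
2. Independently, draw $J\in\{1,\dots,n\}$ with $\mathbb P\{J\ge j\}=1/j$.
3. For $j=1,\dots,J$:
   - draw $\omega_j\sim\mathcal N(0,I)$ and set $v_j=\Pi_{j-1}\mathcal M_Y(\Pi_{j-1}\omega_j)$;
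   - set $q_j=v_j/\|v_j\|$, or take any unit vector in the range of $\Pi_{j-1}$ if $v_j=0$;
   - set $g_j=\Pi_{j-1}\mathcal M_Y(q_j)$ and $\Pi_j=\Pi_{j-1}-q_jq_j^\top$;
   - set $\hat\Delta_j=q_jg_j^\top+g_jq_j^\top-(q_j^\top g_j)q_jq_j^\top$.
4. Return $\sum_{j=1}^Jj\hat\Delta_j$.

*Iteration:* For $k=0,\dots,K-1$, set $X_{k+1}=\pi_{\mathbb Q^n\cap\mathbb B}\{X_k-h\,\mathcal O(X_k)\}$. Return $\bar X_K=\frac1K\sum_{k=0}^{K-1}X_k$.

---

One call uses at most $1+2nJ$ values, and $\mathbb E\{J\}\le1+\ln n$. Nevertheless, for small $\mu$ the second moment of the oracle is at most $4L_*^2$, with no dimension factor (Lemma 4).

The ingredients have separate origins. The perturbed base point is used in [5, 9], the Gaussian probes are those of the randomised range finder [7], and the random truncation follows [16]. Our analysis of the residual resembles that of randomly pivoted Cholesky [3]. Unbiased low-rank estimates controlled by the nuclear norm appear in [18], where the full singular value decomposition is available.

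## 3 Complexity bounds

Both lower bounds use coordinates on which the spectral norm has good control.

**Lemma 1.** *Let $m=\lfloor n/2\rfloor$, $1\le s\le m$, $1\le T\le m(m-1)/2$ and $p=sm$. There is a linear map $X\mapsto(x,y)\in\mathbb R^T\times\mathbb R^p$ that takes the Frobenius unit ball onto the Euclidean unit ball and satisfies $|x_i|\le\sqrt2\|X\|_2$ and $\|y\|\le\sqrt{2s}\|X\|_2$.*

*Proof:* Let $x$ consist of $T$ entries of $\sqrt2X$ above the diagonal of the leading $m\times m$ block. Let $y$ consist of the entries of $\sqrt2X$ in rows $1,\dots,s$ and columns $m+1,\dots,2m$. These are orthonormal coordinates on $\mathbb S^n$, and each row of $X$ has norm at most $\|X\|_2$. ∎

### 3.1 Deterministic case

The following lower bound is our main result.

**Theorem 1.** *There are universal constants $c,C$ for which the following holds. Let $n\ge C$, $a\ge C$ and $\mathbb Q^n=\mathbb B$, and put*
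$$N_0\triangleq\frac{c}{\ln n}\min\{a,n^2\}\min\{nb,n^2\}.$$
*Every deterministic method that finds an $\epsilon$-solution for all admissible costs makes more than $N_0$ evaluations on one of them. If a randomised method finds an $\epsilon$-solution for every admissible cost and every seed, then on some admissible cost it makes more than $N_0$ evaluations with probability at least $1/2$.*

*Proof:* See Appendix B. ∎

In the coordinates of Lemma 1, the hard costs are multiples of $\max_i\{x_i+\langle v_i,y\rangle/\sqrt T\}$, with unknown vectors $v_i$. The slack variables $x_i$ can equalise all $T$ pieces, so a good choice of $y$ must be correlated with the *mean* of the $v_i$. Random sampling estimates this mean cheaply. We show that, after $cTp/\ln(eT)$ deterministic queries, the answers can still be consistent with a mean in almost any direction.

Maxima of linear forms, and the product structure of the set of consistent instances, are used in [8, 20]. Kerger [8] also bounds the width of an aggregate of the factors. Our additions are the slack variables, which make the mean matter, and the counting argument of Lemma 2.

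The bound is attained up to logarithms.

**Theorem 2.** *Suppose Assumption 1 holds, $n\ge2$ and $a\ge2$. A deterministic method finds an $\epsilon$-solution with at most $C\min\{a,n^2\}\min\{nb,n^2\}\ln^2(na)$ evaluations.*

*Proof:* See Appendix C. ∎

This method uses exponentially small difference steps. Its purpose is to show that Theorem 1 is nearly sharp for exact values.

### 3.2 Randomised case

**Theorem 3.** *Suppose Assumption 1 holds and $a\ge1$. Run ZO-RDS with*
$$K=\lceil8b\rceil,\qquad h=\frac{\bar r}{2L_*\sqrt K},\qquad\ell=\frac{\epsilon}{8nL_0},\qquad\mu=\frac{\ell}{10^5n^{10}a}.$$
*Then $\mathbb E\{f(\bar X_K)\}-f^*\le\epsilon$, and the expected number of evaluations is at most $\lceil8b\rceil\big(1+2n(1+\ln n)\big)$.*

*Proof:* See Appendix D. ∎

The corresponding lower bound is a consequence of [20] and the transfer idea of [4].

**Theorem 4.** *There are universal constants $c,C$ such that, for $n\ge C$, $a\ge C$ and $\mathbb Q^n=\mathbb B$, every method that succeeds with probability at least $2/3$ on each admissible cost needs a budget of at least $c\min\{nb,n^4\}/\ln n$ evaluations.*

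*Proof:* See Appendix E. ∎

**Corollary 1.** *For $n$ and $a$ above a universal constant, both ratios*
$$\frac{N_{\rm det}}{\min\{a,n^2\}\min\{nb,n^2\}}\qquad\text{and}\qquad\frac{N_{\rm ran}}{\min\{nb,n^4\}}$$
*lie between $c/\ln n$ and $C\ln^2(na)$.*

*Proof:* Theorems 1 and 2 cover the first ratio, and Theorem 4 bounds the second from below. For its upper bound, run ZO-RDS with accuracy $\epsilon/6$ and abort at six times the bound on its expected number of evaluations. By Markov's inequality, each of the two kinds of failure has probability at most $1/6$. Hence $N_{\rm ran}\le Cnb\ln n$. Also $N_{\rm ran}\le N_{\rm det}\le Cn^4\ln^2(na)$. ∎

Table 1 compares the bounds for $L_*=L_0$. At the other extreme $L_*=\sqrt nL_0$, both complexities reduce to the known order $n^2\min\{a,n^2\}$.

**Table 1.** Evaluations for $L_*=L_0$, without constants or logarithms.

| Range | Bound of [10] | Best of [15, 17] | $N_{\rm det}$ | $N_{\rm ran}$ |
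|---|---|---|---|---|
| $C\le a\le n$ | $n^4a$ | $n^2a$ | $na^2$ | $na$ |
| $n\le a\le n^2$ | $n^4a$ | $n^2a$ | $n^2a$ | $na$ |
| $n^2\le a\le n^3$ | $n^4a$ | $n^4$ | $n^4$ | $na$ |
| $a\ge n^3$ | $n^4a$ | $n^4$ | $n^4$ | $n^4$ |

**Remark 1.** No choice of parameters gives ZO-RMS the rate of Theorem 3. Take $\mathbb Q^n=\mathbb B$ and $f(X)=L_0X_{11}$, so that $L_*=L_0$. The first $N\le d$ steps of ZO-RMS stay in $X_0$ plus the span of $N$ GOE matrices. The projection of $e_1e_1^\top$ onto that span has mean squared norm $N/d$. The expected error is therefore at least $L_0\bar r(1-\sqrt{N/d})$. For $\epsilon=L_0\bar r/2$, ZO-RMS needs at least $d/4$ iterations, whereas ZO-RDS needs $O(n\log n)$ values on average.

## 4 Implications for MPC tuning

The spectral norm is a natural measure of a change in MPC weights. Let $X=\operatorname{diag}\{P,Q,R\}$. At each time, the controller minimises $z^\top Wz$ over a closed convex set of stacked trajectories $z$, where $W$ is block diagonal and made of copies of $P$, $Q$ and $R$. Let $z,z'$ be the solutions for weights $X,X'\succeq\lambda I$, with $\lambda>0$. Adding their optimality conditions gives
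$$(z'-z)^\top W'(z'-z)\le(z'-z)^\top(W-W')z.$$
Hence $\|z'-z\|\le\|z\|\,\|X-X'\|_2/\lambda$. The relative sensitivity of the planned trajectory therefore has no factor depending on the dimension or the horizon.

The upper bounds apply to block-diagonal weights, because deleting the off-diagonal blocks is a contraction in both norms. The lower bounds concern a full matrix. They hold with positive definite feasible weights, since we may take $X_0=2\bar rI$. Closed-loop tracking costs need not be convex, however, and engine measurements are noisy. Our theorems do not cover those features.

## 5 Conclusion

For convex costs and exact values, we have determined up to logarithms how far the bound of [10] can be improved in terms of the Frobenius and spectral Lipschitz constants. Its factor $n^4L_0^2$ can be replaced by $O(nL_*^2\log n)$, and this is nearly optimal until the complexity saturates at $n^4$. Deterministic methods must instead pay the product of the number of first-order steps and the cost of reconstructing one gradient.

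Open questions include the exact logarithmic factors, the effect of measurement noise, and the non-convex case.

## A Technical results

We use four known facts.

**(F1)** [12] If $W$ is a standard Gaussian vector and $A$ is a closed set, then $\mathbb E\exp(\operatorname{dist}^2(W,A)/4)\le1/\mathbb P\{W\in A\}$. By Jensen's inequality, $\mathbb E\operatorname{dist}^2(W,A)\le4\ln(1/\mathbb P\{W\in A\})$.

**(F2)** There is a universal constant $C_0$ such that, for each $1\le M\le d$, there are orthonormal $V_1,\dots,V_M\in\mathbb S^n$ with $\|E\|_F\le C_0\sqrt{n/M}\,\|E\|_*$ for all $E$ orthogonal to them. This is the low-$M^*$ estimate [14] for the nuclear-norm ball, whose Gaussian width is $\mathbb E\|U\|_2=O(\sqrt n)$.

**(F3)** [6] A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**(F4)** ([20], in the form of [4, Theorem 3.3].) There are universal constants $c_1>0$ and $C_1\ge1$ with the following property. Let $p\ge C_1$ and $(\Lambda/\epsilon)^2\ge C_1$. Suppose a method, with unrestricted queries, minimises every convex $\Lambda$-Lipschitz function on $\mathbb R^p$ over the unit ball to accuracy $\epsilon$ with probability at least $2/3$. Then it needs at least $c_1p\sigma/\ln(e\sigma)$ exact values, where $\sigma=\min\{p,(\Lambda/\epsilon)^2\}$.

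The first lemma shows that a short run leaves a large product set of instances undistinguished.

**Lemma 2.** *Let $D=(D_1,\dots,D_T)$ be standard Gaussian in $(\mathbb R^p)^T$. A deterministic Borel procedure adaptively makes $N\ge1$ queries $(\alpha_t,w_t)\in\mathbb R^T\times\mathbb R^p$ and receives the answers $\max_i\{\alpha_{t,i}+\langle D_i,w_t\rangle\}$. With probability at least $3/4$, there are closed convex sets $P_i\ni D_i$ such that every $D'\in P_1\times\dots\times P_T$ produces the same answers as $D$, and*
$$\mathbb E_Z\sum_{i=1}^T\operatorname{dist}^2(Z,P_i)\le20N\ln(eT),\qquad Z\sim\mathcal N(0,I_p).\tag{1}$$

*Proof:* Fix a sequence $\iota\in\{1,\dots,T\}^N$. Consider the fictitious run in which the $t$-th answer is $\phi_t=\alpha_{t,\iota_t}+\langle D_{\iota_t},w_t\rangle$, whether or not this is the maximum. This run makes $N$ adaptive linear measurements of $D$. After Gram–Schmidt orthogonalisation, each measurement is either redundant or reveals a standard normal variable independent of the past.

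Let $\xi$ be the projection of $D$ onto the span of the measured directions, and let $\Pi$ project onto the orthogonal complement. It follows that, given the fictitious answers, $D$ has the law of $\xi+\Pi W$, where $W$ is an independent standard Gaussian vector. It also follows that $\mathbb E\exp(\|\xi\|^2/4)\le2^{N/2}$.

The fictitious answers determine the sets
$$P_i=\{u\in\mathbb R^p:\ \alpha_{t,i}+\langle u,w_t\rangle\le\phi_t\text{ for all }t,\text{ with equality if }\iota_t=i\}.$$
Put $P=\prod_iP_i$. By induction on $t$, the true run on any $D'\in P$ gives the answers $\phi_1,\dots,\phi_N$. Let $\Omega_\iota$ be the event $\{D\in P\}$, and let $\theta_\iota$ be its conditional probability given the fictitious answers. With $\delta=T^{-N}/8$,
$$\mathbb P\{\Omega_\iota,\ \theta_\iota<\delta\}\le\delta,\qquad\mathbb P\{\|\xi\|^2>2N+4\ln(1/\delta)\}\le\delta.$$

Every $D$ belongs to some $\Omega_\iota$, obtained by taking maximising indices along the true run. Take a union bound over the $T^N$ sequences. With probability at least $3/4$, this $\iota$ satisfies both $\theta_\iota\ge\delta$ and $\|\xi\|^2\le2N+4\ln(1/\delta)$.

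Since $P\subset\xi+\operatorname{range}\Pi$,
$$\operatorname{dist}^2(W,P)=\|(I-\Pi)W-\xi\|^2+\operatorname{dist}^2(\xi+\Pi W,P).$$
The first term has mean at most $N+\|\xi\|^2$. By (F1), the second has mean at most $4\ln(1/\delta)$. Thus
$$\mathbb E_W\operatorname{dist}^2(W,P)\le3N+8\ln(1/\delta)\le20N\ln(eT).$$
Finally, $\operatorname{dist}^2(W,P)=\sum_i\operatorname{dist}^2(W_i,P_i)$. The mean of this sum is unchanged if all the $W_i$ are replaced by one common vector $Z$. This gives (1). ∎

The second lemma measures a subgradient deterministically, even near points of non-differentiability.

**Lemma 3.** *Let $f$ be convex and $1$-Lipschitz in the Frobenius norm. Let $X\in\mathbb S^n$, $\ell>0$ and $0<\eta<1$, and let $V_1,\dots,V_M$ have unit Frobenius norm. With $O(M\ln(2/\eta))$ evaluations, one can deterministically find $Y$ with $\|Y-X\|_F\le\ell$ and numbers $s_j$ such that $|\langle G,V_j\rangle-s_j|\le\eta$ for all $j$ and all $G\in\partial f(Y)$.*

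*Proof:* We maintain a ball with centre $Y$ and radius $\rho$, initially $X$ and $\ell$. For the current direction $V$, we also maintain an interval that contains $\langle G,V\rangle$ for every subgradient $G$ at every point of the ball. This interval is initially $[-1,1]$. Denote its length by $\lambda$ and its midpoint by $\tau$. Compute
$$\sigma=\frac{f(Y+\rho V/2)-f(Y)}{\rho/2},\qquad\rho'=\frac{\rho\lambda}{16}\le\frac\rho8.$$

Suppose $\sigma\le\tau$. If $\|Y'-Y\|_F\le\rho'$ and $G\in\partial f(Y')$, then
$$\langle G,V\rangle\le\frac{f(Y'+\rho V/2)-f(Y')}{\rho/2}\le\sigma+\frac{4\rho'}\rho\le\tau+\frac\lambda4.$$
We then pass to the ball of radius $\rho'$ around $Y$. If $\sigma>\tau$, we pass to the ball of radius $\rho'$ around $Y+\rho V/2$. There the backward difference similarly gives $\langle G,V\rangle\ge\tau-\lambda/4$.

In both cases the new ball lies in the old one, and the interval shrinks by the factor $3/4$. Repeat until its length is at most $\eta$, record its midpoint, and move to the next direction. Earlier intervals remain valid because the balls are nested. ∎

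The third lemma bounds the oracle of ZO-RDS. Let $f_\ell(X)\triangleq\mathbb E\{f(X+\ell U)\}$, with $U$ from the GOE. This function is convex, and $f\le f_\ell\le f+\ell L_0\sqrt d$.

**Lemma 4.** *Suppose Assumption 1(b) holds, and put $\beta=17L_0n^5\sqrt{\mu/\ell}$. Then*
$$\|\mathbb E\{\mathcal O(X)\}-\nabla f_\ell(X)\|_F\le\beta,\qquad\big(\mathbb E\|\mathcal O(X)\|_F^2\big)^{1/2}\le\sqrt3L_*+\beta.$$

*Proof:* **(I) Finite differences.** Almost surely, $G=\nabla f(Y)$ exists, and $\mathbb E\{G\}=\nabla f_\ell(X)$. Define
$$e(V)=\frac{f(Y+\mu V)-f(Y)}\mu-\langle G,V\rangle,\qquad\eta=\max_{\|V\|_F\le1}e(V).$$
The function $e$ is convex and non-negative, and $\eta\le2L_0$. Gaussian integration by parts gives, at every point,
$$\nabla^2f_\ell[V,V]=\ell^{-1}\mathbb E\{\langle G,V\rangle\langle U,V\rangle\}\le L_0\|V\|_F^2/\ell.$$
Hence $\mathbb E\{e(V)\}\le\mu L_0\|V\|_F^2/(2\ell)$ for each fixed $V$.

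Let $E_1,\dots,E_d$ be an orthonormal basis. The unit ball lies in the convex hull of the $2d$ matrices $\pm\sqrt dE_i$, so $\eta$ is at most the sum of $e$ over these matrices. Therefore
$$\mathbb E\{\eta\}\le L_0d^2\mu/\ell,\qquad\mathbb E\{\eta^2\}\le2L_0^2n^4\mu/\ell.\tag{2}$$
Moreover, $\|\mathcal M_Y(w)-Gw\|\le\sqrt n\,\eta\|w\|$ for all $w$ simultaneously.

**(II) Random truncation.** Condition on $Y$, and imagine running the loop up to $j=n$, independently of $J$. Put
$$R_j=\Pi_jG\Pi_j,\qquad\Delta_j=R_{j-1}-R_j,\qquad G^\circ=\sum_{j\le J}j\Delta_j.$$
The matrix $\Delta_j$ is given by the formula for $\hat\Delta_j$, with $\Pi_{j-1}Gq_j$ in place of $g_j$. That formula is linear in $g_j$ and has norm at most $\sqrt2$. Thus $\|\hat\Delta_j-\Delta_j\|_F\le\sqrt{2n}\,\eta$, and
$$\|\mathcal O(X)-G^\circ\|_F\le2n^3\eta.\tag{3}$$

In the orthonormal basis $q_1,\dots,q_n$, the matrix $\Delta_j$ consists of the entries $(i,i')$ of $G$ with $\min\{i,i'\}=j$. The $\Delta_j$ are therefore pairwise orthogonal and sum to $G$. Averaging over $J$ gives
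$$\mathbb E_J\{G^\circ\}=G,\qquad\mathbb E_J\|G^\circ\|_F^2=\sum_{j=1}^nj\|\Delta_j\|_F^2=\sum_{j=0}^{n-1}\|R_j\|_F^2.\tag{4}$$

**(III) Decrease of the nuclear norm.** Condition also on the first $j-1$ steps, and write $R=R_{j-1}$, $q=q_j$ and $v=v_j$. Split $R=R_+-R_-$ into its positive and negative parts, and let $|R|=R_++R_-$. Since $R_j=(I-qq^\top)R(I-qq^\top)$, the triangle inequality gives $\|R_j\|_*\le\|R\|_*-q^\top|R|q$. Consequently,
$$\|R\|_*^2-\|R_j\|_*^2\ge\|R\|_*\,q^\top|R|q\ge0.\tag{5}$$

By (I), $\mathbb E\|v-R\omega_j\|^2\le n^2\eta^2$. Suppose first that $\|R\|_2>10n\eta$. For any matrix $A$, concavity of the square root gives $\mathbb E\|A\omega_j\|\ge\sqrt{2/\pi}\,\|A\|_F$. Hence
$$\mathbb E\big\||R|^{1/2}v\big\|\ge\big(\sqrt{2/\pi}-0.1\big)\big(\operatorname{Tr}|R|^3\big)^{1/2},\qquad\mathbb E\|v\|^2\le1.21\|R\|_F^2.$$
Two applications of the Cauchy–Schwarz inequality now yield
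$$\mathbb E\{q^\top|R|q\}\ge\frac{\big(\mathbb E\||R|^{1/2}v\|\big)^2}{\mathbb E\|v\|^2}\ge\frac{\operatorname{Tr}|R|^3}{3\|R\|_F^2}\ge\frac{\|R\|_F^2}{3\|R\|_*}.$$
If instead $\|R\|_2\le10n\eta$, then $\|R\|_F^2\le100n^3\eta^2$. In both cases, (5) gives
$$\|R\|_F^2\le3\,\mathbb E\{\|R\|_*^2-\|R_j\|_*^2\}+100n^3\eta^2.$$

Summing over $j$ and using (4), we obtain $\mathbb E\{\|G^\circ\|_F^2\mid Y\}\le3L_*^2+100n^4\eta^2$. By (3) and Minkowski's inequality, the root mean square of $\|\mathcal O(X)\|_F$ is at most $\sqrt3L_*+12n^3(\mathbb E\eta^2)^{1/2}$. By (3) and (4), the bias is at most $2n^3\mathbb E\{\eta\}$. Both claims follow from (2). ∎

## B Proof of Theorem 1

By translation and scaling, assume $X_0=0$ and $\bar r=L_0=1$. Then $\epsilon=a^{-1/2}$ and $b=L_*^2a$. Use Lemma 1 with
$$T=\min\{m(m-1)/2,\ \lfloor a/4000^2\rfloor\},\qquad s=\min\{m,\lfloor L_*^2T\rfloor\},\qquad p=sm.$$
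For $n,a\ge C$, these satisfy
$$T\ge c\min\{a,n^2\},\qquad p\ge c\min\{nb,n^2\}.\tag{6}$$

**The hard costs.** For $D\in(\mathbb R^p)^T$, put $v_i=D_i/(6\sqrt p)$ and $\bar v=\frac1T\sum_iv_i$, and define
$$f_D(X)=\frac13\max_{1\le i\le T}\Big\{x_i+\frac{\langle v_i,y\rangle}{\sqrt T}\Big\}.$$
Suppose that $\|D_i\|\le6\sqrt p$ for all $i$. The Frobenius Lipschitz constant of $f_D$ is then at most $2/3$. By Lemma 1, its spectral Lipschitz constant is at most $(\sqrt2+\sqrt{2s/T})/3\le L_*$. Thus $f_D$ is admissible.

To bound its minimum, let $\kappa=(1-\|\bar v\|^2/2)^{-1/2}$ and take
$$y=-\kappa\bar v/2,\qquad x_i=-(\kappa+\langle v_i,y\rangle)/\sqrt T.$$
This point is feasible, because
$$\|x\|^2+\|y\|^2\le\kappa^2+2\kappa\langle\bar v,y\rangle+2\|y\|^2=1.$$
Its value is $-\kappa/(3\sqrt T)$, and $\kappa\ge1+\|\bar v\|^2/4$.

On the other hand, a maximum is at least an average. Any feasible $\hat X$ with coordinates $(\hat x,\hat y)$ therefore satisfies $3\sqrt Tf_D(\hat X)\ge-1+\langle\bar v,\hat y\rangle$. Hence
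$$f_D(\hat X)-f_D^*\ge\frac1{3\sqrt T}\Big(\frac{\|\bar v\|^2}4+\langle\bar v,\hat y\rangle\Big).\tag{7}$$

**A short run cannot be correct.** Set
$$N=\left\lfloor\frac{Tp}{80\cdot200^2\ln(eT)}\right\rfloor,$$
which is positive for large $n$. Consider a deterministic method that is correct on all admissible costs. An evaluation of $f_D$ is a query of the kind in Lemma 2. Apply that lemma to the first $N$ queries, padding the run if it stops earlier.

For Gaussian $D$, concentration gives $\mathbb P\{\max_i\|D_i\|>2\sqrt p\}\le Te^{-p/2}$. This is at most $1/4$ for large $n$, because $p\ge m$ and $T\le m^2$. Thus, with probability at least $1/2$, the conclusion of Lemma 2 holds and all $\|D_i\|\le2\sqrt p$. Call such a $D$ *good*.

Suppose that on a good $D$ the method stops within $N$ evaluations and returns $\hat X$. By symmetry and Chebyshev's inequality, for large $p$ a standard Gaussian vector $z\in\mathbb R^p$ satisfies
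$$\sqrt p/2\le\|z\|\le2\sqrt p,\qquad\langle z,\hat y\rangle\ge0$$
with probability at least $1/3$. By (1) and Markov's inequality, it satisfies
$$\frac1T\sum_i\operatorname{dist}^2(z,P_i)\le\frac p{200^2}$$
with probability at least $3/4$. Fix a $z$ with all these properties, and put $D_i'=\pi_{P_i}\{z\}$.

Since $D_i\in P_i$, we have $\|D_i'\|\le\|z\|+\|z-D_i\|\le6\sqrt p$. So $f_{D'}$ is admissible. It gives the same answers as $f_D$, and the method again returns $\hat X$. The mean of the $D_i'$ is within $\sqrt p/200$ of $z$. The corresponding vector $\bar v'$ therefore satisfies
$$\|\bar v'\|\ge0.0825,\qquad\langle\bar v',\hat y\rangle\ge-1/1200.$$
By (7), the error of $\hat X$ on $f_{D'}$ exceeds $1/(4000\sqrt T)\ge\epsilon$. This contradicts correctness.

The method thus makes more than $N$ evaluations on every good $D$. Together with (6) and $T\le n^2$, this proves the deterministic claim.

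If a randomised method is correct for every seed, the argument applies to each seed. By Fubini's theorem, some admissible $f_D$ then requires more than $N$ evaluations with probability at least $1/2$ over the seed. ∎

## C Proof of Theorem 2

Normalise as in Appendix B, and let $\mathbb Q'=\mathbb Q^n\cap\mathbb B$, which has diameter at most $2$. Take the matrices $V_j$ from (F2), with
$$M=\min\{d,\lceil48^2C_0^2nb\rceil\}.$$
At a point $X\in\mathbb Q'$, apply Lemma 3 with $\ell=\epsilon/8$ and $\eta=\epsilon/(32n^{3/2})$. This costs $O(M\ln(na))$ evaluations. Fix $G\in\partial f(Y)$. Let $\tilde G$ have least Frobenius norm among the matrices with
$$\|\tilde G\|_*\le L_*,\qquad|\langle\tilde G,V_j\rangle-s_j|\le\eta\quad\text{for all }j.$$
Since $G$ is one such matrix, $\|\tilde G\|_F\le1$.

Write $\tilde G-G=E_1+E_2$, with $E_1$ in the span of the $V_j$ and $E_2$ orthogonal to it. Then $\|E_1\|_F\le2n\eta$, so both $\|E_1\|_F$ and $\|E_1\|_*$ are at most $\epsilon/16$. It follows that $\|E_2\|_*\le3L_*$. If $M=d$, then $E_2=0$. Otherwise, (F2) gives $\|E_2\|_F\le\epsilon/16$. In both cases $\|\tilde G-G\|_F\le\epsilon/8$. The subgradient inequality at $Y$ now gives
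$$f(X)-f(X')\le\langle\tilde G,X-X'\rangle+\epsilon/2\qquad\text{for all }X'\in\mathbb Q'.\tag{8}$$

If $a\le n^2$, take $K=\lceil4a\rceil$ projected steps on $\mathbb Q'$ along $-\tilde G$, with step size $K^{-1/2}$. Telescoping $\|X_k-X^*\|_F^2$ bounds the average of $\langle\tilde G_k,X_k-X^*\rangle$ by $K^{-1/2}\le\epsilon/2$. By (8), the average iterate is an $\epsilon$-solution.

If $a>n^2$, the result is essentially that of [15], and (8) gives a short proof. Work in the affine hull of $\mathbb Q'$. At the centroid $X$ of the current set, keep the part where $\langle\tilde G,X-X'\rangle\ge0$. While no centroid is an $\epsilon$-solution, (8) shows that every point of $X^*+\frac\epsilon4(\mathbb Q'-X^*)$ satisfies every cut strictly. This set has relative volume at least $(\epsilon/4)^d$. By (F3), the best of the first $O(n^2\ln a)$ centroids is an $\epsilon$-solution.

Multiplying the number of steps by $O(M\ln(na))$ proves the bound in both cases. ∎

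## D Proof of Theorem 3

The chosen parameters give $\beta\le\epsilon/(16\bar r)\le L_*/16$ in Lemma 4. Hence $\mathbb E\|\mathcal O(X)\|_F^2\le4L_*^2$. They also give $0\le f_\ell-f\le\epsilon/8$.

Let $r_k=\|X_k-X^*\|_F\le2\bar r$. By Lemma 4 and the convexity of $f_\ell$,
$$\big\langle\mathbb E\{\mathcal O(X_k)\mid X_k\},X_k-X^*\big\rangle\ge f_\ell(X_k)-f_\ell(X^*)-2\bar r\beta\ge f(X_k)-f^*-\epsilon/4.$$
Since the projection is non-expansive,
$$\mathbb E\{r_{k+1}^2\}\le\mathbb E\{r_k^2\}-2h\big(\mathbb E\{f(X_k)\}-f^*-\epsilon/4\big)+4h^2L_*^2.$$
Summing over $k$ and using the convexity of $f$, we obtain
$$\mathbb E\{f(\bar X_K)\}-f^*\le\frac{\bar r^2}{2hK}+2hL_*^2+\frac\epsilon4=\frac{2L_*\bar r}{\sqrt K}+\frac\epsilon4\le\epsilon.$$
The evaluation count follows from $\mathbb E\{J\}=\sum_{j\le n}1/j\le1+\ln n$. ∎

## E Proof of Theorem 4

Normalise as in Appendix B. For $1\le s\le m$, let $y\in\mathbb R^p$ be as in Lemma 1, and put $\Lambda=\min\{1,L_*/\sqrt{2s}\}$. Every convex $\Lambda$-Lipschitz function $g$ on $\mathbb R^p$ gives an admissible cost $f(X)=g(y)$. Minimising $f$ over $\mathbb B$ is equivalent to minimising $g$ over the unit ball. We apply (F4), noting that $(\Lambda/\epsilon)^2=\min\{a,b/(2s)\}$ and $p\ge m\ge n/3$.

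If $a\le C_1n$, take $s=\min\{m,\lceil L_*^2\rceil\}$, so that $L_*^2/3\le s\le2L_*^2$. Then $(\Lambda/\epsilon)^2\ge a/4\ge C_1$ and $p\ge nL_*^2/9\ge a/(9C_1)$. Hence $p\sigma\ge nb/(81C_1)$.

If $a>C_1n$, take $s=m$. Then $(\Lambda/\epsilon)^2\ge b/n\ge C_1$ and $p\ge n^2/9$. Hence $p\sigma\ge\min\{n^4,nb\}/81$.

In both cases $\sigma\le n^2$, and the claim follows. ∎
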